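# Secant-Gated Momentum Follows a Farthest-Point Flow, and the Spectral Gap of the Noise Decides Its Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature-aware (CA) optimizers of An, Si, Ma and Yan correct each gradient by a gradient difference, weighted by a gate that depends on secant curvature. We ask which flow they follow under gradient noise when the step size is small and the momentum memory is long. The limit is not gradient flow. The noise determines a convex body $\mathcal K$, and the momentum follows, with hysteresis, a point of $\nabla F+\mathcal K$ that is locally farthest from the origin. For elliptical noise with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we deduce that CA momentum SGD reaches stationarity on a confining objective if and only if $\lambda_1=\lambda_2$. Its worst-case limiting mean squared gradient equals an explicit constant times $\lambda_1-\lambda_2$. We also obtain an explicit periodic orbit around a quadratic minimum, finite-time convergence under isotropic noise, and a non-convergence criterion for CA-Adam under symmetric noise.

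## 1 Introduction

Consecutive gradient differences are an inexpensive source of curvature information. Adan [2] uses them with fixed coefficients. To train physics-informed neural networks, An, Si, Ma and Yan [1] make the coefficient a decreasing function of the secant curvature along the last step, and they report large gains in accuracy.

The stochastic behavior of this gate is not well understood. The only guarantee we know of, [1, Theorem 4.1], bounds the mean squared gradient by $O(T^{-1/2})+O(\sigma^2)$, where $\sigma^2$ is the total noise variance. Its proof uses only the boundedness of the gate. It therefore says neither which trajectory the gate produces nor for which noise distributions the method converges.

Earlier work shows that noise can interact badly with adaptivity. Secant pairs formed from different samples are known to be unreliable, which is why online quasi-Newton methods reuse a sample [3]. Adam can fail on convex problems [4], and on simple quadratics its convergence is tied to symmetry of the noise [5]. Closest to our mechanism, AlSuwaidi et al. [6, Appendix H] give a one-dimensional example in which skewed noise biases an alignment gate. The effect studied here persists under symmetric noise and depends on the shape of that noise.

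In this work we identify the limiting dynamics of the gate. Our contributions are as follows.

- **Limit flow.** For general smooth bounded noise, CA momentum SGD and CA-Adam follow a hysteretic farthest-point flow (Theorem 4.1).
- **Convergence criterion.** For elliptical noise, CA momentum SGD converges on every objective in our class if $\lambda_1=\lambda_2$, and on no confining objective if $\lambda_1>\lambda_2$. We find its exact worst-case error for each such noise law (Theorem 5.1). In particular, adding noise can restore convergence.
- **Adam.** The gap bound and the non-convergence result extend to CA-Adam, with the preconditioned covariance (Theorem 5.2).
- **Explicit dynamics.** Anisotropic noise produces a periodic orbit of explicit amplitude and period. Isotropic noise adds a normalized gradient to the flow (Corollaries 5.1 and 5.2).

Section 2 defines the methods. Section 3 describes the limit flow, and Section 4 proves convergence to it. Section 5 derives the consequences.

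## 2 Curvature-Aware Optimizers

Fix $\alpha>0$, $b\in[0,1)$, $\delta>0$ and $\theta_0\in\mathbb R^d$. Write $f_k=\nabla F(\theta_k)$, and let $g_k=f_k+\xi_k$ be the observed gradient. With $s_k=\theta_k-\theta_{k-1}$ and $y_k=g_k-g_{k-1}$, the iteration is

$$
\begin{aligned}
\kappa_k&=\langle s_k,y_k\rangle/|s_k|^2, & \alpha_k&=\alpha(1+\tanh(-\kappa_k)),\\
a_k&=ba_{k-1}+(1-b)y_k, & \tilde g_k&=g_k+\alpha_ka_k,\\
m_k&=(1-\varepsilon)m_{k-1}+\varepsilon\tilde g_k, & \theta_{k+1}&=\theta_k-\eta D_km_k .
\end{aligned}
$$

We take $a_0=m_{-1}=0$, $\tilde g_0=g_0$, and $\kappa_k=0$ if $s_k=0$. **CA-SGDM** has $D_k=I$. **CA-Adam** has

$$
v_k=(1-\omega)v_{k-1}+\omega\tilde g_k^2,\qquad v_{-1}=0,\qquad D_k=\operatorname{diag}\big(1/(\sqrt{v_k}+\delta)\big).
$$

CA-Adam is Algorithm 1 of [1] without weight decay and bias correction, where $\varepsilon=1-\beta_1$, $\omega=1-\beta_2$ and $b=\beta_a$. The analysis in [1] treats $b=0$. By *convergence* we mean $E_T\to0$, where

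$$
E_T=\operatorname{Av}_T|f_k|^2,\qquad \operatorname{Av}_N X_k:=\frac1N\sum_{k=0}^{N-1}\mathbb EX_k .
$$

**Assumption 2.1 (Objective).** The dimension satisfies $d\ge2$, $F$ is bounded below, and $\nabla F$ is bounded and Lipschitz.

**Assumption 2.2 (Noise).** The $\xi_k$ are i.i.d. and centered, with a compactly supported $C^\infty$ density.

**Assumption 2.3 (Schedule).** The parameters $\eta,\varepsilon,\omega>0$ depend only on $T$. As $T\to\infty$,

$$
\varepsilon\to0,\qquad \eta\le\varepsilon^2,\qquad \varepsilon\log(1/\eta)\to0,\qquad \eta T\to\infty .
$$

For CA-Adam, also $\omega\le\min(\eta,\varepsilon^4)$ and $\omega T\to\infty$.

An example is $\eta=\omega=T^{-1/2}$, $\varepsilon=T^{-1/8}$. These assumptions hold throughout, and the recursion is continued beyond step $T$ when needed.

We call $F$ *confining* if $\liminf_{|\theta|\to\infty}|\nabla F(\theta)|>0$. We call the noise *elliptical* if $\xi=\Sigma^{1/2}Z$, where $Z$ is rotation invariant with identity covariance.

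Constants $c,C>0$ do not depend on $k$ or $T$, and $T$ is taken large. Conditional expectation given $\xi_0,\dots,\xi_k$ is written $\mathbb E_k$, and superscripts in parentheses denote coordinates.

The vectors $g_k,a_k,m_k,v_k$ are uniformly bounded, so $cI\preceq D_k\preceq CI$. Put $w_k=(f_k,D_k)$. Using $|\sqrt v-\sqrt{v'}|\le\sqrt{|v-v'|}$ in each coordinate,

$$
|w_{k+1}-w_k|\le C\varepsilon^2,\qquad |D_{k+j}-D_k|\le C\sqrt{j\eta}. \tag{1}
$$

Let $\bar\xi_0=\xi_0$ and $\bar\xi_k=b\bar\xi_{k-1}+(1-b)\xi_k$. By induction,

$$
a_{k+1}=\bar\xi_{k+1}-\bar\xi_k+O(\eta)=(1-b)(\xi_{k+1}-\bar\xi_k)+O(\eta). \tag{2}
$$

## 3 Why gradient flow is not the limit

### 3.1 Secant gating rectifies noise

Put $u_k=D_km_k$, so that $s_{k+1}=-\eta u_k$. If $u_k\ne0$, then

$$
-\kappa_{k+1}=\frac{\langle u_k,\xi_{k+1}-\xi_k\rangle}{\eta|u_k|^2}+O(1). \tag{3}
$$

The curvature of $F$ appears only in the $O(1)$ term. For small $\eta$, the gate therefore opens when the noise increment is aligned with $u_k$ and closes otherwise. Lemma 4.1 will show that the resulting mean force is $\nabla h(u_k)$, where

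$$
h(u)=\bar\alpha\,\mathbb E|\langle u,\xi-\xi'\rangle|,\qquad \bar\alpha=\tfrac12\alpha(1-b)(2-b),
$$

and $\xi,\xi'$ are independent copies of the noise. For isotropic noise this force has constant size and points along $u_k$, as in the Schienbein–Gruler model of self-propelled motion [7].

The function $h$ is a norm. The density $\pi$ of $\xi-\xi'$ is smooth and has $\pi(0)>0$. Rotating $u$ onto a fixed axis, with a rotation that locally depends smoothly on $u$, shows that $h$ is $C^\infty$ away from $0$. Differentiation gives

$$
\nabla^2h(u)=\frac{2\bar\alpha}{|u|}\int_{u^\perp}yy^\top\pi(y)\,dy\succeq0,\qquad \operatorname{tr}\nabla^2h(u)\ge\frac c{|u|}. \tag{4}
$$

The last bound uses $d\ge2$. We set $\nabla h(0)=0$.

### 3.2 The farthest-point flow

For $w=(f,D)$ with $D\succ0$, define

$$
\mathcal M(w)=\{m\neq0:\ m=f+\nabla h(Dm),\ \ \nabla^2h(Dm)\preceq D^{-1}\}.
$$

Let $\mathcal K$ be the convex body with support function $h$. The two conditions above are the first- and second-order conditions for $m$ to maximize $m^\top Dm$ locally on $f+\mathcal K$. By (4), they force $|m|\ge c$ on compact sets of $w$. Hence the graph $\mathcal G=\{(w,m):m\in\mathcal M(w)\}$ is closed.

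Call $m\in\mathcal M(w)$ *stable* if the matrix inequality is strict. A *stable branch* is a smooth map $\mu$ on an open set of pairs $w$ such that each $\mu(w)$ is a stable point of $\mathcal M(w)$. By the implicit function theorem, every stable point lies on a locally unique stable branch.

A **farthest-point trajectory** consists of a Lipschitz path $x(t)$, a continuous path $w(t)=(f(t),D(t))$, and a measurable family of probability measures $\nu_t$ with two properties.

1. *Motion.* For a.e. $t$, $\nu_t$ is supported in $\mathcal M(w(t))$ and $\dot x(t)=-D(t)\int m\,\nu_t(dm)$.
2. *Hysteresis.* Suppose $w(t)$ stays in the domain of a stable branch $\mu$ on an interval. Then $\nu_t(\{\mu(w(t))\})$ agrees a.e. on that interval with a nondecreasing $\{0,1\}$-valued function.

In our application $x$ is the displacement of the iterate and $f$ is the gradient there. Hysteresis means that the momentum cannot leave a branch while that branch remains stable.

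For elliptical noise,

$$
h(u)=\gamma\sqrt{u^\top\Sigma u},\qquad \gamma=\bar\alpha\,\mathbb E|Z^{(1)}-Z'^{(1)}| .
$$

Smoothly truncated Gaussians give $\gamma^2$ arbitrarily close to $4\bar\alpha^2/\pi$. The substitution $(f,m)\mapsto(D^{1/2}f,D^{1/2}m)$ reduces the description of $\mathcal M(f,D)$ to the case $D=I$, with $\Sigma$ replaced by $D^{1/2}\Sigma D^{1/2}$. The next lemma treats that case. Its eigenvalue argument is familiar from the study of local optima of quadratics on spheres [8].

**Lemma 3.1 (Ellipsoids).** Let $h(u)=\sqrt{u^\top Au}$, where $A=\operatorname{diag}(r_1^2,\dots,r_d^2)$ and $r_1\ge\dots\ge r_d>0$. Put $z_*=(r_1^2-r_2^2)/r_1$.

(a) If $m\in\mathcal M(f,I)$, then $|f|^2\le\langle f,m\rangle+r_1^2-r_2^2$, and $f^{(j)}m^{(j)}\ge0$ for $j\ge2$.

(b) Let $r_1>r_2$. The set $\mathcal M(ze_1,I)$ contains $(z+r_1)e_1$ when $z\ge-z_*$, contains $(z-r_1)e_1$ when $z\le z_*$, and contains nothing else. Each point is stable when its inequality is strict.

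(c) If $A=r^2I$, $f\ne0$ and $m\in\mathcal M(f,I)$, then $m=f+rf/|f|$.

*Proof.* With $\ell=h(m)$, the defining conditions are

$$
f=m-Am/\ell,\qquad I-A/\ell+Amm^\top A/\ell^3\succeq0 .
$$

Testing the inequality on a unit vector in $\operatorname{span}(e_1,e_2)$ orthogonal to $Am$ gives $\ell\ge r_2^2$. Hence $f^{(j)}m^{(j)}=(1-r_j^2/\ell)(m^{(j)})^2\ge0$ for $j\ge2$, and

$$
|f|^2-\langle f,m\rangle=|Am|^2/\ell^2-\ell\le r_1^2-r_2^2 .
$$

This proves (a). In case (c), $f=(1-r/|m|)m$ and $|m|\ge r$, which gives the claim.

For (b), suppose $m^{(j)}\ne0$ for some $j\ge2$. Then $\ell=r_j^2$. A unit vector $e\in\operatorname{span}(e_1,e_j)$ orthogonal to $Am$ has $e^{(1)}\ne0$. Thus $e^\top Ae>\ell$, which contradicts the matrix inequality.

So $m=te_1$ with $t=z+r_1\operatorname{sgn}t$. The matrix is then diagonal, with entries $1$ and $1-r_j^2/(r_1|t|)$ for $j\ge2$. It is positive semidefinite exactly when $|t|\ge r_1-z_*$, and positive definite when this inequality is strict. ∎

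## 4 Limit Analysis of Curvature-Aware Momentum

Define the potential

$$
V_w(p)=\tfrac12|p|^2-\langle f,D^{1/2}p\rangle-h(D^{1/2}p).
$$

Then $m\in\mathcal M(w)$ exactly when $p=D^{1/2}m$ is nonzero, $\nabla V_w(p)=0$ and $\nabla^2V_w(p)\succeq0$.

We first show that the momentum performs stochastic gradient descent on $V$, using the standard corrector technique for correlated noise [9]. We then exclude the origin and the saddle points of $V$. Avoidance of unstable equilibria is a classical theme [10, 11], and [12] gives a recent treatment for smooth drifts with finitely many hyperbolic equilibria. Our drift is discontinuous at the origin, moves with $w_k$, and may have continua of equilibria, so we argue directly.

**Lemma 4.1 (Martingale decomposition).** There are adapted vectors $p_k=D_k^{1/2}m_k+O(\varepsilon)$ and a constant $K$ with the following properties. Write

$$
\zeta_{k+1}=\frac{p_{k+1}-p_k}{\varepsilon},\qquad \rho_k=\frac{\varepsilon}{\varepsilon+|p_k|},\qquad V_k=V_{w_k}(p_k),\qquad \nabla V_k=\nabla V_{w_k}(p_k).
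$$

Then $|\zeta_{k+1}|\le C$ and $\mathbb E_k\zeta_{k+1}=-\nabla V_k+O(\rho_k)$. Moreover, $\operatorname{Cov}_k\zeta_{k+1}\succeq cI$ whenever $|p_k|\ge K\varepsilon$.

*Proof.* For $x,z,\bar z$ in a fixed closed ball containing the support of the noise, define

$$
\begin{aligned}
G(u,z,\bar z;x)&=2\alpha(1-b)(x-\bar z)\mathbf 1\{\langle u,x-z\rangle>0\},\\
B(u,z,\bar z)&=\mathbb E\,G(u,z,\bar z;\xi'),\\
\Gamma(u,z,\bar z)&=B(u,z,\bar z)-\nabla h(u)-\alpha b\bar z,\\
\Xi(u,z,\bar z;x)&=x+G(u,z,\bar z;x)+\Gamma(u,x,b\bar z+(1-b)x)-\Gamma(u,z,\bar z).
\end{aligned}
$$

All four functions are bounded. Set $p_k=D_k^{1/2}\big(m_k+\varepsilon\Gamma(u_k,\xi_k,\bar\xi_k)\big)$.

*Remainder.* The projections of $\xi$ onto unit vectors have uniformly bounded densities. Since $|\tanh(t+O(1))-\operatorname{sgn}t|\le Ce^{-|t|}$, equation (3) gives, for $u_k\neq0$,

$$
\mathbb E_k\big|\alpha_{k+1}-2\alpha\mathbf 1\{\langle u_k,\xi_{k+1}-\xi_k\rangle>0\}\big|\le C\eta. \tag{5}
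$$

The same density bound gives

$$
\mathbb P\big(\operatorname{sgn}\langle u,\xi-z\rangle\ne\operatorname{sgn}\langle u',\xi-z\rangle\big)\le C\min(1,|u-u'|/|u|). \tag{6}
$$

The right side of (6) therefore also bounds the changes in $B$, $\nabla h$ and $\Gamma$ when $u$ is replaced by $u'$. We have $|u_{k+1}-u_k|\le C\varepsilon$, and both $\varepsilon$ and $\min(1,\varepsilon/|u_k|)$ are $O(\rho_k)$. Together with (1), (2) and (5), this yields

$$
\zeta_{k+1}=D_k^{1/2}\big(f_k-m_k+\Xi(u_k,\xi_k,\bar\xi_k;\xi_{k+1})\big)+R_{k+1}, \tag{7}
$$

where $|R_{k+1}|\le C$ and $\mathbb E_k|R_{k+1}|\le C\rho_k$. If $u_k=0$, then $\rho_k\ge c$, so this estimate and the claimed mean formula are trivial.

*Mean.* Let $u\ne0$. Exchanging $\xi$ and $\xi'$ shows that

$$
\mathbb E[\xi'\mathbf 1\{\langle u,\xi'-\xi\rangle>0\}]=-\mathbb E[\xi\mathbf 1\{\langle u,\xi'-\xi\rangle>0\}]=\frac{\nabla h(u)}{4\bar\alpha}.
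$$

It follows that $\mathbb EB(u,\xi,b\bar z+(1-b)\xi)=\nabla h(u)-\alpha b(1-b)\bar z$. Hence $\mathbb E\Gamma(u,\xi,b\bar z+(1-b)\xi)=-\alpha b\bar z$, and so

$$
\mathbb E\,\Xi(u,z,\bar z;\xi)=\nabla h(u).
$$

Since $D_k^{1/2}p_k=u_k+O(\varepsilon)$, equations (6) and (7) give the mean formula.

*Covariance.* The function $\Xi$ depends on $u\neq0$ only through its direction, so take $|u|=1$. Put $t=\langle u,x\rangle$. Then $\Xi$ equals $\sigma(t)x$ plus a function of $t$, where

$$
\sigma(t)=1-\alpha b(1-b)+2\alpha(1-b)\big[\mathbf 1\{t>\langle u,z\rangle\}-(1-b)\mathbb P(\langle u,\xi\rangle>t)\big].
$$

Let $\pi_u$ be the density of $\langle u,\xi\rangle$, and let $J$ be a component of $\{\pi_u>0\}$. The function $\sigma$ is strictly increasing on $J$. If $e$ is not parallel to $u$, conditioning on $t\in J$ with $\sigma(t)\ne0$ shows that $\langle e,\Xi\rangle$ has positive variance.

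The remaining component $\langle u,\Xi\rangle$ is a function of $t$. Away from $t=\langle u,z\rangle$, its derivative is

$$
\sigma(t)-2\alpha b(1-b)(t-\langle u,\bar z\rangle)\pi_u(t).
$$

Because $\pi_u$ vanishes at both ends of $J$, this derivative has different limits there. So this component also has positive variance.

Thus $\operatorname{Cov}\Xi$ is positive definite. It is continuous in $(u,z,\bar z)$ by dominated convergence, and compactness gives a uniform lower bound. The remainder in (7) changes the covariance by $O(\rho_k)$, which is small when $K$ is large. ∎

**Lemma 4.2 (Dissipation and repulsion from the origin).** For $N\ge\varepsilon^{-2}$,

$$
\operatorname{Av}_N\big(|\nabla V_k|^2+\rho_k\big)\le C\varepsilon .
$$

*Proof.* Suppose $|p_k|\ge K\varepsilon$ with $K$ large. By (4) and the covariance bound,

$$
\mathbb E_k\,\zeta_{k+1}^\top\nabla^2V_{w_k}(p_k)\zeta_{k+1}\le C-c/|p_k| .
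$$

The third derivatives of $V_{w_k}$ along the step are $O(|p_k|^{-2})$. Taylor's formula and (1) give

$$
\mathbb E_kV_{k+1}-V_k\le\varepsilon\big(-|\nabla V_k|^2+C\rho_k|\nabla V_k|-c\rho_k+C\rho_k^2\big)+C\varepsilon^2 .
$$

Since $\rho_k\le1/K$, we can fix $K$ so large that

$$
\mathbb E_kV_{k+1}-V_k\le-c\varepsilon\big(|\nabla V_k|^2+\rho_k\big)+C\varepsilon^2 \tag{8}
$$

outside the event $\mathcal C_k=\{|p_k|<K\varepsilon\}$.

We next bound the frequency of $\mathcal C_k$. Choose $K'$ with $|V_k|\le K'\varepsilon$ on $\mathcal C_k$, and put $Y_k=(-V_k-K'\varepsilon)_+$. We always have

$$
\mathbb E_kY_{k+1}\ge Y_k-C\varepsilon^2. \tag{9}
$$

Indeed, this follows from (8) when $Y_k>0$ and is trivial when $Y_k=0$.

On $\mathcal C_k$, consider the positively homogeneous function $\psi(m)=\langle f_k,D_km\rangle+h(D_km)$. For a fresh noise sample $\xi$,

$$
\mathbb E_k\psi(f_k+\xi)\ge c\,\mathbb E_k|f_k+\xi|\ge\tfrac c2\,\mathbb E|\xi-\xi'|=:c_1>0 .
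$$

So some $z$ in the support of the noise has $\psi(f_k+z)\ge c_1$. Suppose that the next $n$ noise values lie within distance $\iota$ of $z$. By (2), $|a_{k+j}|\le C(\iota+b^{j-1}+\eta)$ for $1\le j\le n$, with $0^0=1$. Therefore

$$
m_{k+n}=\varepsilon n(f_k+z)+\varepsilon\,O(1+n\iota+n^2\varepsilon),\qquad
-V_{k+n}\ge\varepsilon\big[nc_1-C(1+n\iota+n^2\varepsilon)\big].
$$

Fix $n$ large and $\iota=1/n$. Then $Y_{k+n}\ge\varepsilon$ for small $\varepsilon$. By compactness of the support, such a run has probability at least $c$, uniformly in $z$. Using (9) off $\mathcal C_k$, we obtain

$$
\mathbb E_kY_{k+n}-Y_k\ge c\varepsilon\mathbf 1_{\mathcal C_k}-C\varepsilon^2 .
$$

Since $Y_k$ is bounded, summation gives $\operatorname{Av}_N\mathbf 1_{\mathcal C_k}\le C(\varepsilon+1/(N\varepsilon))\le C\varepsilon$.

Finally, (8) holds everywhere once $C\varepsilon\mathbf 1_{\mathcal C_k}$ is added to its right side. Summing that inequality proves the lemma. ∎

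**Lemma 4.3 (Concentration on farthest points).** For any $N=N(T)\ge\varepsilon^{-2}$, every weak limit of the averaged laws $\frac1N\sum_{k<N}\operatorname{Law}(w_k,m_k)$ is supported on $\mathcal G$.

*Proof.* Fix $\iota>0$. By Lemma 4.2, with constants independent of $\iota$,

$$
\operatorname{Av}_N\mathbf 1\{|p_k|<\iota\}\le C(\iota+\varepsilon),\qquad
\operatorname{Av}_N\mathbf 1\{|\nabla V_k|>\varepsilon^{2/5}\}\le C\varepsilon^{1/5}. \tag{10}
$$

In the rest of the proof, constants may depend on $\iota$. Write $H=\nabla^2V_w(p)$. Let $\chi(p)\ge0$ be smooth, zero near $0$, and equal to one for $|p|\ge\iota$. Let $\varphi$ be smooth, positive on $(-\infty,0)$, and zero on $[0,\infty)$. Define the smooth maps

$$
Q=\chi(p)\varphi(H),\qquad q=Q\,\nabla V_w(p),
$$

both zero near $p=0$, and let $q_k=q(w_k,p_k)$. We have $\partial_pq=QH+O(|\nabla V|)$ and $\langle q,QH\nabla V\rangle\le0$. By Lemma 4.1 and (1),

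$$
\begin{aligned}
q_{k+1}-q_k&=\varepsilon\,\partial_pq\,\zeta_{k+1}+O(\varepsilon^2),\\
\mathbb E_k(q_{k+1}-q_k)&=-\varepsilon QH\nabla V_k+\varepsilon\,O(|\nabla V_k|^2+\rho_k).
\end{aligned}
$$

The function $U(q)=\sqrt{\varepsilon+|q|^2}$ has gradient $q/U$ and Hessian at least $\varepsilon U^{-3}I$. Write $U_k=U(q_k)$. Since $|q_{k+1}-q_k|\le C\varepsilon\le U_k$, Taylor's formula gives

$$
\mathbb E_kU_{k+1}-U_k\ge-C\varepsilon(|\nabla V_k|^2+\rho_k)+c\varepsilon U_k^{-3}\,\mathbb E_k|q_{k+1}-q_k|^2. \tag{11}
$$

Consider the event

$$
\mathcal B_k=\{|p_k|\ge\iota,\ \lambda_{\min}(H)\le-\iota,\ |\nabla V_k|\le\varepsilon^{2/5}\}.
$$

On it, $U_k\le C\varepsilon^{2/5}$ and $|\partial_pq|\ge c$. The covariance bound then gives $\mathbb E_k|q_{k+1}-q_k|^2\ge c\varepsilon^2$, so the last term in (11) is at least $c\varepsilon^{9/5}$. Summing (11) and applying Lemma 4.2,

$$
\operatorname{Av}_N\mathbf 1_{\mathcal B_k}\le C\varepsilon^{-9/5}(\varepsilon^2+1/N)\le C\varepsilon^{1/5}.
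$$

Combine this with (10), and let $T\to\infty$ and then $\iota\to0$. Every limit law is carried by $\{p\ne0,\ \nabla V=0,\ \nabla^2V\succeq0\}$, which corresponds to $\mathcal G$. ∎

**Lemma 4.4 (Persistence on a branch).** Let $\mu$ be a stable branch and $W$ a compact subset of its domain. For $w_k\in W$, put $\Delta_k=p_k-D_k^{1/2}\mu(w_k)$. Fix a sufficiently small $\iota>0$. On any given block of $N$ consecutive indices, the following holds with probability at least $1-N^2e^{-c/\varepsilon}$: whenever $w_j,\dots,w_k\in W$ and $|\Delta_j|\le\iota$, we have $|\Delta_k|\le4\iota$.

*Proof.* For small $\iota$, $V_w$ is uniformly strongly convex within distance $4\iota$ of $D^{1/2}\mu(w)$, for $w\in W$. These balls stay away from $0$, so $\rho_i=O(\varepsilon)$ in them. Their centers are Lipschitz in $w\in W$. Thus, if $w_i,w_{i+1}\in W$ and $|\Delta_i|\le4\iota$, then

$$
|\Delta_{i+1}|^2-|\Delta_i|^2\le-c\varepsilon|\Delta_i|^2+\varepsilon X_{i+1}+C\varepsilon^2 .
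$$

Here $X_{i+1}=2\langle\Delta_i,\zeta_{i+1}-\mathbb E_i\zeta_{i+1}\rangle$ if $w_i\in W$, and $X_{i+1}=0$ otherwise. These are bounded martingale differences.

A violation contains a stretch of some length $n$ on which $|\Delta_i|$ starts below $2\iota$, stays in $[\iota,4\iota]$, and then exceeds $4\iota$. On that stretch $\sum X_{i+1}\ge c(n+1/\varepsilon)$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-c(n+1/\varepsilon)^2/n)\le e^{-c/\varepsilon}$. A union bound over the endpoints finishes the proof. ∎

We can now state the limit theorem. Let the starting index $\tau$ be either $0$, or uniform on $\{0,\dots,T-1\}$ and independent of the noise. Let $x^T$ and $w^T$ interpolate $\theta_{\tau+j}-\theta_\tau$ and $w_{\tau+j}$ linearly at the times $t=j\eta$. Let $\nu^T_t$ be the point mass at $m_{\tau+\lfloor t/\eta\rfloor}$.

**Theorem 4.1 (Farthest-point limit).** For CA-SGDM and CA-Adam, the triples $(x^T,w^T,dt\,\nu^T_t)$ are tight, for locally uniform convergence of paths and vague convergence of measures. Every subsequential limit in law is almost surely a farthest-point trajectory. If $\tau=0$, it satisfies $f(t)=\nabla F(\theta_0+x(t))$.

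*Proof.* The paths $x^T$ and $f^T$ are uniformly Lipschitz, and $D^T$ is uniformly Hölder by (1). Their initial values and the momenta are bounded. This gives tightness. By Skorokhod's representation theorem, we may assume that a subsequence converges almost surely.

The limit measure has Lebesgue time marginal, so it has the form $dt\,\nu_t$. The update $\theta_{k+1}-\theta_k=-\eta D_km_k$ passes to the limit and gives the formula for $\dot x$. The statement about $f$ follows by continuity.

Fix an integer $S\ge1$. Apply Lemma 4.3 with $N=\lceil S/\eta\rceil$ if $\tau=0$, and with $N=T+\lceil S/\eta\rceil$ otherwise. In both cases,

$$
\mathbb E\int_0^S\!\!\int\operatorname{dist}\big((w^T(t),m),\mathcal G\big)\,\nu^T_t(dm)\,dt\to0 .
$$

This proves the motion property.

Hysteresis is local in time, and countably many branches cover all stable points. It therefore suffices to treat countably many pairs $(\mu,W)$. Since $\varepsilon\log(1/\eta)\to0$, the failure probability in Lemma 4.4 tends to zero on blocks of length $O(1/\eta)$. Along a further subsequence, its conclusion almost surely holds eventually, for each of these pairs, each $S$, and each $\iota$ in a sequence tending to zero.

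Suppose that $w(t)\in\operatorname{int}W$ on $[t_0,t_2]$. Suppose also that $\nu_t(\{\mu(w(t))\})>0$ on a subset of $(t_0,t_1)$ of positive measure, where $t_1<t_2$. For large $T$, some index with time in $(t_0,t_1)$ then has $|\Delta|\le\iota$. Hence $|\Delta|\le4\iota$ throughout $[t_1,t_2]$. Letting $T\to\infty$ and $\iota\to0$ gives $\nu_t=\delta_{\mu(w(t))}$ a.e. on $[t_1,t_2]$. This is the hysteresis property. ∎

## 5 Consequences for Convergence

For a matrix with real eigenvalues, let $\operatorname{gap}$ denote the largest eigenvalue minus the second largest, counted with multiplicity. We begin with two lemmas that apply to both optimizers.

**Lemma 5.1 (Gap bound).** For elliptical noise,

$$
\operatorname{Av}_T\langle f_k,D_kf_k\rangle\le\gamma^2\operatorname{Av}_T\operatorname{gap}(D_k\Sigma)+o(1).
$$

*Proof.* Smoothness gives $F(\theta_{k+1})\le F(\theta_k)-\eta\langle f_k,D_km_k\rangle+C\eta^2$. Hence

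$$
\operatorname{Av}_T\langle f_k,D_km_k\rangle\le\frac{F(\theta_0)-\inf F}{\eta T}+C\eta=o(1). \tag{12}
$$

By Lemma 3.1(a), the continuous function $\langle f,D(f-m)\rangle-\gamma^2\operatorname{gap}(D\Sigma)$ is nonpositive on $\mathcal G$. Apply Lemma 4.3 with $N=T$. ∎

**Lemma 5.2 (Stable momenta prevent rest).** Let $F$ be confining, and let $D_*\succ0$ be such that every point of $\mathcal M(0,D_*)$ is stable. Then there is no subsequence along which both $E_T\to0$ and $\operatorname{Av}_T|D_k-D_*|\to0$.

*Proof.* Suppose there is, and apply Theorem 4.1 with uniform $\tau$. We have $\mathbb E|f_{\tau+j}|^2\le E_T+Cj/T$, and a similar bound holds for $|D_{\tau+j}-D_*|$. Since $\eta T\to\infty$, the limit has $w(t)\equiv(0,D_*)$.

The compact set $\mathcal M(0,D_*)$ consists of isolated points, so it is finite. By hysteresis, their masses under $\nu_t$ are nondecreasing and $\{0,1\}$-valued. They sum to one, so they are constant. Therefore $x(t)=-tD_*m$ for some $m\ne0$.

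On the other hand, $\{|\nabla F|\le\iota\}$ is bounded for some $\iota>0$. For each fixed $t$, both $\theta_\tau$ and $\theta_{\tau+\lfloor t/\eta\rfloor}$ lie in this set with probability tending to one. So $|x(t)|$ never exceeds its diameter, a contradiction. ∎

### 5.1 The spectral gap criterion

For CA-SGDM with elliptical noise, choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1\ge\dots\ge\lambda_d$. Put $r_j=\gamma\sqrt{\lambda_j}$ and $z_*=(r_1^2-r_2^2)/r_1$.

Suppose $\lambda_1>\lambda_2$ and $f(t)=z(t)e_1$. By Lemma 3.1(b), $\mathcal M$ has at most two points, at least one of which is stable. Hysteresis then makes $\nu_t$ a point mass, and

$$
\dot x=-(z+r_1\varsigma)e_1,\qquad \varsigma(t)\in\{-1,1\}. \tag{13}
$$

Up to null sets, $\varsigma$ obeys three *relay rules*:

- it equals $\operatorname{sgn}z$ when $|z|>z_*$;
- it is nondecreasing while $z>-z_*$;
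- it is nonincreasing while $z<z_*$.

**Theorem 5.1 (Spectral gap criterion).** Consider CA-SGDM with elliptical noise.

(a) If $\lambda_1=\lambda_2$, then $E_T\to0$ for every $F$.

(b) If $\lambda_1>\lambda_2$, then $\liminf E_T>0$ for every confining $F$ and every $\theta_0$.

(c) Over all $F$ satisfying Assumption 2.1,

$$
\sup_F\ \limsup_{T\to\infty}E_T=\gamma^2(\lambda_1-\lambda_2).
$$

*Proof.* Lemma 5.1 gives (a) and the upper bound in (c). If $\lambda_1>\lambda_2$, then $\mathcal M(0,I)=\{\pm r_1e_1\}$ and both points are stable. Lemma 5.2 gives (b).

For the lower bound in (c), assume $\lambda_1>\lambda_2$ and fix $0<z_0<z_*$. Let $F(\theta)=\phi(\theta^{(1)})$, where $\phi$ is a smooth sawtooth of period one. Precisely, $\phi'\le z_0$ everywhere, with equality outside an interval of length $\iota$ in each period. Since $\int_0^1\phi'=0$, we have $\min\phi'<-z_*$ for small $\iota$.

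Take $\tau$ uniform, and pass to a joint limit with $\theta_\tau^{(1)}\bmod1$. The limit satisfies (13) with $z=\phi'(\vartheta+x^{(1)})$ for a random phase $\vartheta$. Since $z<z_*$ always, $\varsigma$ is nonincreasing.

While $\varsigma=1$, we have $z\ge-z_*$. The path then moves left at speed at least $r_1-z_*>0$ and cannot cover a full period. So $\varsigma=-1$ after time $1/(r_1-z_*)$, and from then on $\dot x^{(1)}=r_1-\phi'>0$.

The average of $z^2$ over $[0,S]$ therefore converges as $S\to\infty$, uniformly over these trajectories, to

$$
\Phi=\frac{\int_0^1\phi'^2/(r_1-\phi')}{\int_0^1 1/(r_1-\phi')}
=r_1^2-\frac{r_1}{\int_0^1 1/(r_1-\phi')}
\ge r_1^2-\frac{r_1(r_1-z_0)}{1-\iota}.
$$

The second equality uses $z^2/(r_1-z)=r_1^2/(r_1-z)-r_1-z$. For each fixed $S$,

$$
E_T=\mathbb E\,\frac1S\int_0^S|f^T(t)|^2dt+o(1).
$$

Hence $E_T\to\Phi$. As $\iota\to0$ and $z_0\uparrow z_*$, the lower bound on $\Phi$ tends to $r_1z_*=\gamma^2(\lambda_1-\lambda_2)$. ∎

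**Remark 5.1 (General noise).** The conclusion of (b) holds for any noise satisfying Assumption 2.2 for which $h$ has only nondegenerate critical points on the unit sphere. Indeed, if $m\in\mathcal M(0,I)$, then $u=m/|m|$ is a critical point and $|m|=h(u)$. On $u^\perp$, the matrix $I-\nabla^2h(m)$ is the spherical Hessian multiplied by $-1/h(u)$. Thus $m$ is stable, and Lemma 5.2 applies.

**Remark 5.2 (Constant gains converge).** Suppose $\alpha_k$ is replaced by a constant. By (2) and summation by parts, the correction contributes $O(\varepsilon)$ to $m_k$. Hence $\mathbb E|m_k-f_k|\le C(\sqrt\varepsilon+\eta/\varepsilon+(1-\varepsilon)^k)$, and (12) gives $E_T\to0$ for both optimizers. The failures in this section are therefore caused by the gate.

### 5.2 Curvature-aware Adam

**Theorem 5.2 (Non-convergence of CA-Adam).** Consider CA-Adam with elliptical noise. Define

$$
v_*^{(j)}=\Big(1+2\alpha(1-b)+\frac{4\alpha^2(1-b)^2}{1+b}\Big)\Sigma_{jj},\qquad D_*=\operatorname{diag}\big(1/(\sqrt{v_*}+\delta)\big).
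$$

If $\operatorname{gap}(D_*\Sigma)>0$, then $\liminf E_T>0$ for every confining $F$. For diagonal $\Sigma$, this condition is equivalent to $\lambda_1>\lambda_2$.

*Proof.* By Lemma 3.1(b), $\mathcal M(0,D_*)$ consists of two stable points. In view of Lemma 5.2, it suffices to show that $E_T\to0$ along a subsequence implies $\operatorname{Av}_T|v_k-v_*|\to0$ along it.

Fix an integer $J\ge2$. For $k\ge J$, let $n_k$ be $(1-b)(\xi_k-\bar\xi_{k-1})$ with all terms involving $\xi_i$, $i\le k-J$, removed. Put

$$
\sigma_k=\operatorname{sgn}\langle u_{k-J},\xi_k-\xi_{k-1}\rangle,\qquad \hat g_k=\xi_k+\alpha(1+\sigma_k)n_k,
$$

using $e_1$ in place of $u_{k-J}$ if that vector is zero. For $k<J$, put $\hat g_k=0$. Equations (2), (5), (6) and Lemma 4.2 give

$$
\operatorname{Av}_T|\tilde g_k^2-\hat g_k^2|\le C\big(\sqrt{E_T}+J\varepsilon+b^{J-1}+J/T\big).
$$

Negating the last $J$ noise values preserves their law and reverses $\sigma_k$. Terms linear in $\sigma_k$ therefore cancel, and coordinatewise

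$$
\mathbb E_{k-J}\,\hat g_k^2=\mathbb E[\xi_k^2+2\alpha\xi_kn_k+2\alpha^2n_k^2]=:v_{*,J}.
$$

This vector does not depend on $k$. Summing a geometric series shows that $v_{*,J}\to v_*$ as $J\to\infty$.

For $k\ge J$, the bounded variables $\hat g_k^2-v_{*,J}$ are centered and uncorrelated at lags of at least $J$. Their exponential moving average with weight $\omega$ has $L^2$ norm $O(\sqrt{J\omega})$. Taking this moving average does not increase time-averaged $L^1$ errors, and the zero initialization contributes $O(1/(\omega T))$. Letting $T\to\infty$ and then $J\to\infty$ proves the claim.

The last statement holds because $\lambda/(\sqrt{c\lambda}+\delta)$ is strictly increasing in $\lambda$. ∎

### 5.3 Explicit limit trajectories

We return to CA-SGDM with elliptical noise. Take $\tau=0$ and write $\theta(t)=\theta_0+x(t)$.

**Corollary 5.1 (A periodic orbit around a minimum).** Let $\lambda_1>\lambda_2$. Suppose that $F(\theta)=\frac12\sum_jL_j(\theta^{(j)})^2$, with all $L_j>0$, on a neighborhood of the segment joining $\pm(z_*/L_1)e_1$. Start at the minimizer $\theta_0=0$. Then every limit trajectory sweeps this whole segment periodically, with period

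$$
\frac2{L_1}\log\Big(\frac{2\lambda_1}{\lambda_2}-1\Big).
$$

*Proof.* While the path is in the neighborhood, Lemma 3.1(a) makes $|\theta^{(j)}|$ nonincreasing for $j\ge2$. These coordinates therefore remain zero. By (13), $z=L_1\theta^{(1)}$ solves $\dot z=-L_1(z+r_1\varsigma)$.

The sign $\varsigma$ is constant until $|z|=z_*$. If $\varsigma=1$, then $z$ decreases to $-z_*$, and near that moment $\varsigma$ is nonincreasing. It must switch at that moment, since otherwise $z$ would pass below $-z_*$ with $\varsigma=1$. The other endpoint is symmetric. Each full crossing takes time

$$
\int_{-z_*}^{z_*}\frac{dz}{L_1(r_1+z)}=\frac1{L_1}\log\frac{2r_1^2-r_2^2}{r_2^2}.\qquad∎
$$

The period depends on neither the gain $\alpha$ nor the overall noise level.

**Corollary 5.2 (Finite-time convergence).** Let $\Sigma=\lambda I$ and $r=\gamma\sqrt\lambda$. Every limit trajectory satisfies

$$
\dot\theta=-\nabla F(\theta)-r\,\frac{\nabla F(\theta)}{|\nabla F(\theta)|}
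$$

for a.e. $t$ with $\nabla F(\theta(t))\ne0$. Suppose also that $|\nabla F|^2\ge2\varrho(F-\inf F)$ on $\{F\le F(\theta_0)\}$, for some $\varrho>0$. Then the trajectory reaches a global minimizer by time $r^{-1}\sqrt{2(F(\theta_0)-\inf F)/\varrho}$.

*Proof.* The equation follows from Theorem 4.1 and Lemma 3.1(c). It gives $\frac d{dt}F\le-r|\nabla F|$ a.e. Thus $\frac d{dt}\sqrt{F-\inf F}\le-r\sqrt{\varrho/2}$ until $F=\inf F$. ∎

Finite-time convergence of normalized gradient flows is known [13]. What is new here is that the gate generates the normalized term from noise. The statement concerns the rescaled time $t=k\eta$ and is not an oracle complexity bound.

## 6 Conclusion

Under gradient noise and small steps, the secant gate propels the iterate along its own momentum. The resulting flow follows locally farthest points of a convex body and has hysteresis. For CA-SGDM with elliptical noise, the gap between the two largest covariance eigenvalues determines both whether the method converges and its exact worst-case error.

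These results are asymptotic, with fixed dimension and $\beta_1\to1$. They assume fresh additive noise at each step, so they do not apply to training on a fixed collocation set. For CA-Adam we proved the limit flow, the gap bound and a sufficient condition for failure. Whether $\operatorname{gap}(D_*\Sigma)=0$ suffices for its convergence remains open.

## References

1. K. An, C. Si, S. Ma, M. Yan. Lightweight geometric adaptation for training physics-informed neural networks. arXiv:2604.15392, 2026.
2. X. Xie, P. Zhou, H. Li, Z. Lin, S. Yan. Adan: Adaptive Nesterov momentum algorithm for faster optimizing deep models. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2024.
3. N. Schraudolph, J. Yu, S. Günter. A stochastic quasi-Newton method for online convex optimization. *AISTATS*, 2007.
4. S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
5. S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.
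6. O. AlSuwaidi, M. AlHajri, Y. Abdulrahman. AGAM: Alignment-gated momentum for deep learning optimization. arXiv:2612.49043.
7. M. Schienbein, H. Gruler. Langevin equation, Fokker–Planck equation and cell migration. *Bull. Math. Biol.* 55, 1993.
8. J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.* 4, 1994.
9. H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
10. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
11. J.-C. Fort, G. Pagès. Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM J. Control Optim.* 37, 1999.
12. X. Li, W. B. Wu. Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595, 2026.
13. J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica* 42, 2006.
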